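# Saddle Avoidance for Adaptively Preconditioned Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent almost surely does not converge to a strict saddle point. The known proofs rest on a limiting differential equation, so they do not cover stochastic quasi-Newton or Anderson-type methods, whose gain matrix is an irregular function of the history. We determine when avoidance holds for all such gains. Following the analysis of Stochastic Anderson Mixing by Wei, Bao and Liu, we assume only that the gain is bounded and positive definite, and that its dependence on the current sample is damped. For stepsizes $\beta_k\asymp k^{-a}$ with $1/2<a\le 2/3$, we prove that on analytic or semialgebraic objectives every limit point is almost surely second-order stationary. For every $a>2/3$ this fails, even for symmetric gains arbitrarily close to the identity. At a saddle with Łojasiewicz exponent $\theta$, avoidance extends up to $a=2\theta/(4\theta-1)$. We also find the exact damping threshold: a sample-dependent correction of relative size $o(\sqrt{\beta_k\log k})$ is harmless, while one of size $c\sqrt{\beta_k\log k}$ can trap the iterates at a local maximum, for any $c>0$.

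## 1 Introduction

Many problems in statistics and machine learning take the form

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[F(x;\xi)],$$

where $f$ is smooth and nonconvex and only noisy gradients are available. A point $x^*$ is a *strict saddle* if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ has a negative eigenvalue. A guarantee that $\nabla f(x_k)\to0$ does not exclude such points.

For stochastic gradient descent (SGD), they are excluded by the theorems of Pemantle [16] and of Brandière and Duflo [6]. Later work covers sets of saddles [3, 15], Riemannian methods [13], and adaptive methods whose preconditioner is a state variable of a limiting differential equation [2, 10]. These arguments measure the distance from the iterate to an invariant manifold of that equation.

Stochastic second-order methods update $x_{k+1}=x_k+H_kr_k$, where $r_k$ is the negative stochastic gradient and the gain $H_k$ is fitted to recent secant pairs. Their first-order theory needs only that $H_k$, divided by the stepsize, is bounded and positive definite [23]. This rescaled gain need not converge or vary slowly, so there may be no limiting equation and no invariant manifold. To our knowledge, it has been open whether these conditions also imply saddle avoidance. The question matters especially for Anderson mixing, which is a root finder: on a quadratic it reproduces GMRES [22], whether the stationary point is a minimum or a saddle.

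We answer the question using an idea of Wei, Bao and Liu [24]. In their Stochastic Anderson Mixing (SAM), adaptive regularization bounds the gain for every history. Damping then reduces the part correlated with the current noise to relative size $\sqrt{\beta_k}$, where it costs no more than the variance. They use this balance to prove descent, and do not study saddles. We use the same balance near a saddle, where the variance helps, to show that the correction cannot cancel the escape caused by the noise. Our contributions are as follows.

1. We prove avoidance for arbitrary bounded positive definite gains when $\beta_k\asymp k^{-a}$, $1/2<a\le2/3$, and $f$ is analytic or semialgebraic. The gains may be nonsymmetric, the saddles may be degenerate or nonisolated, and the iterates need not converge. (See Theorem 1 and Corollary 1.)
2. For damped perturbations of SGD, including SAM, we prove avoidance for every $a\in(1/2,1)$ with perturbations of size $o(\sqrt{\beta_k\log k})$. The classical condition [6] is square summability, which fails at the level $\sqrt{\beta_k}$ used in SAM. (See Theorem 2.)
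3. We show that neither the exponent $2/3$ nor the damping condition can be improved. (See Theorems 3 and 4.)

## 2 Methodology

### 2.1 Stochastic Anderson Mixing

We first recall the construction in [24]. Let $X_k$ and $R_k$ hold the last $m$ differences of the iterates and of the vectors $r_j$, up to index $k$. The SAM step is

$$x_{k+1}=x_k+\beta_kr_k-\tilde\alpha_kW_kr_k,\qquad W_k=(X_k+\beta_kR_k)(R_k^{\mathrm T}R_k+\delta_kX_k^{\mathrm T}X_k)^\dagger R_k^{\mathrm T}. \tag{1}$$

**Adaptive regularization.** For any $p$ we have $W_kp=(X_k+\beta_kR_k)\Gamma$, where $\Gamma$ minimizes $\|p-R_k\Gamma\|^2+\delta_k\|X_k\Gamma\|^2$. The pair $(R_k\Gamma,\sqrt{\delta_k}X_k\Gamma)$ is an orthogonal projection of $(p,0)$, so its norm is at most $\|p\|$. If $\delta_k\ge C_0\beta_k^{-2}$, this gives the bound of [24],

$$\|W_k\|\le(1+C_0^{-1/2})\beta_k, \tag{2}$$

however noisy or ill-conditioned the history is.

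**Damped projection.** The last column of $R_k$ contains $r_k$, so $W_kr_k$ can have nonzero mean even at a stationary point. The choice $\tilde\alpha_k\le\sqrt{\beta_k}$ limits this bias.

### 2.2 General gains

We keep only these structural properties and study

$$x_{k+1}=x_k+\beta_k(B_kr_k+e_k),\qquad r_k=-(g_k+\epsilon_k),\qquad g_k=\nabla f(x_k). \tag{3}$$

The matrix $B_k$ is chosen before the current sample is drawn. The correction $e_k$ may depend on that sample in any way, but is damped.

In place of an invariant manifold, we use a cone in the space of gradients. Let $A=\nabla^2f(x^*)$ have the eigenvalue $-\lambda<0$, and let $\Pi$ be the orthogonal projector onto $\ker A$. For large $D$, the cone

$$\{g:\ -\lambda\, g^{\mathrm T}A^\dagger g-D\|\Pi g\|^2\ge0\}$$

is expanded by every admissible gain. Whenever the gradient is as small as the noise level, the noise has a chance of pushing it into this cone, so little time is spent at that level. Above the noise level, the Łojasiewicz inequality controls both the time spent and the distance travelled.

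## 3 Theory

All proofs are in the Appendix. The point $x_0$ is deterministic, $(\mathcal F_k)$ is a filtration, and $\mathbb E_k$ and $\mathbb P_k$ are conditional on $\mathcal F_k$. Norms are Euclidean or spectral.

**Assumption 1.** The function $f$ is $C^2$ and bounded below, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is locally Lipschitz.

**Assumption 2.** The noise $\epsilon_k$ is $\mathcal F_{k+1}$-measurable, and for constants $\sigma,\sigma_0>0$,

$$\mathbb E_k\epsilon_k=0,\qquad \mathbb E_k\|\epsilon_k\|^4\le\sigma^4,\qquad \mathbb E_k[\epsilon_k\epsilon_k^{\mathrm T}]\succeq\sigma_0^2I.$$

The last condition is used only at iterates near a strict saddle.

**Assumption 3.** The matrix $B_k$ is $\mathcal F_k$-measurable, and for constants $\mu,\Lambda>0$,

$$\|B_k\|\le\Lambda,\qquad p^{\mathrm T}B_kp\ge\mu\|p\|^2\quad\text{for all }p. \tag{4}$$

The vector $e_k$ is $\mathcal F_{k+1}$-measurable and satisfies $\|e_k\|\le\alpha_k(1+\|r_k\|)$.

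The sequences $\alpha_k$ and $\beta_k$ are deterministic. For the positive results we require, with constants $c_1,c_2>0$,

$$c_1(k+1)^{-a}\le\beta_k\le c_2(k+1)^{-a},\qquad \tfrac12<a<1,\qquad \alpha_k^2=o(\beta_k\log k). \tag{5}$$

A stationary point $x^*$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ if, for some $c>0$,

$$\|\nabla f(x)\|\ge c\,|f(x)-f(x^*)|^\theta\quad\text{near }x^*. \tag{6}$$

Every stationary point of an analytic or $C^1$ semialgebraic function has such an exponent [5, 14]. A point with nonsingular Hessian has exponent $1/2$. Define

$$a^*(\theta)=\frac{2\theta}{4\theta-1},$$

which decreases from $1$ to $2/3$ as $\theta$ goes from $1/2$ to $1$.

### 3.1 Avoidance of strict saddles

**Theorem 1.** *Suppose that Assumptions 1–3 and (5) hold. Let $x^*$ be a strict saddle with Łojasiewicz exponent $\theta$. If $a\le a^*(\theta)$, then $x^*$ has a neighborhood that the iterates almost surely visit only finitely often.*

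**Corollary 1.** *Suppose that Assumptions 1–3 and (5) hold, that $a\le2/3$, and that $f$ is analytic or semialgebraic. Then, almost surely, every limit point $\bar x$ of $(x_k)$ satisfies $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$.*

If the whole correction to SGD is damped, the restriction $a\le a^*(\theta)$ is unnecessary.

**Theorem 2.** *Suppose that Assumptions 1–3 and (5) hold, that $B_k=I$, and that $f$ is $C^3$. Then the probability that $(x_k)$ converges to a strict saddle is zero. If $f$ is also analytic or semialgebraic, the conclusion of Corollary 1 holds.*

### 3.2 Sharpness

In the next two theorems, $\beta_k=k^{-a}$ and the iteration starts at a sufficiently large index $k_0$.

**Theorem 3.** *Let either $\theta\in[2/3,1)$ and $a^*(\theta)<a\le1$, or $\theta=1/2$ and $a=1$. Let $0<\varepsilon\le1/2$. There is an instance on $\mathbb R^2$ satisfying Assumptions 1–3, with $e_k=0$, symmetric $B_k$, and $\|B_k-I\|\le\varepsilon$, such that with probability at least $1-\varepsilon$:*

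- *$x_k$ converges to a strict saddle with Łojasiewicz exponent $\theta$;*
- *$B_k$ converges to $I$.*

*For each $a\in(2/3,1]$, there is such an instance with $f$ semialgebraic, and polynomial near the saddle.*

**Theorem 4.** *Let $1/2<a<1$, $c>0$, and $\alpha_k^2=c\beta_k\log k$. There is a semialgebraic instance on $\mathbb R$ satisfying Assumptions 1–3, with $B_k=1$ and $e_k=M_kr_k$, $|M_k|\le\alpha_k$, whose iterates converge to a nondegenerate local maximum with probability at least $1/2$.*

**Remark 1.** The following heuristic explains the exponent. Along a flat valley, the gradient at time $t\asymp k^{1-a}$ can be as large as $t^{-\theta/(2\theta-1)}$. An off-diagonal entry of the gain converts part of this gradient into a restoring force in the unstable direction. That force dominates the fluctuations, which have size $k^{-a/2}$, exactly when $a>a^*(\theta)$.

### 3.3 Consequences for specific methods

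**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, that $f$ is $C^3$ and analytic or semialgebraic, and that $\beta_k$ satisfies (5). The conclusion of Corollary 1 holds for the following methods.*

1. *SAM with $\delta_k\ge C_0\beta_k^{-2}$ and $0\le\tilde\alpha_k\le\sqrt{\beta_k}$, for every $a\in(1/2,1)$.*
2. *The step (1) built from $X_{k-1}$ and $R_{k-1}$, for $a\le2/3$. Here $\delta_k\ge C_0\beta_k^{-2}$ and $\tilde\alpha_k\in[0,1]$ are $\mathcal F_k$-measurable, and $\tilde\alpha_k$ is chosen so that $I-\tilde\alpha_kW_k/\beta_k$ satisfies the lower bound in (4). It need not tend to zero.*
3. *Every stochastic quasi-Newton method whose inverse Hessian approximation is $\mathcal F_k$-measurable and satisfies (4), as in the framework of [23], for $a\le2/3$.*
4. *RMSprop-type methods with gain $\beta_k(Q_k+\varepsilon I)^{-1/2}$ and $Q_k=(1-\gamma_k)Q_{k-1}+\gamma_kr_kr_k^{\mathrm T}$, or its diagonal, for $a\le2/3$. Here $Q_{-1}=0$, $\varepsilon>0$, the $r_k$ are uniformly bounded, and the deterministic weights $\gamma_k\in[0,1]$ are $O(\sqrt{\beta_k})$.*

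## 4 Related work

The avoidance theorems in [3, 6, 16, 17] apply to general vector fields, whereas ours concern gradients. The closest results for adaptive methods are [2, 10], which cover specific recursions for the preconditioner. A separate line of work finds an approximately second-order stationary point within a finite horizon, for SGD [11] and for methods that track a state-dependent preconditioner [19]. Recent global results on Anderson acceleration, such as [4], treat deterministic contractive or nonexpansive maps, which have no linearly unstable fixed points.

Several of our tools are classical. Indefinite quadratic forms as certificates of instability go back to Lyapunov and Chetaev [7]. The Gaussian barrier in Lemma 2 is the one in Hopf's lemma [12]. Length estimates from (6) are due to Łojasiewicz [14], and were developed for descent methods in [1] and for SGD in [8, 20]. Both of our exponents have appeared in other roles: $a>2/3$ as a sufficient condition for convergence of the iterates [8], and $a^*(\theta)$ as the stepsize exponent that optimizes rate bounds under gradient domination [9].

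## 5 Conclusion

On analytic and semialgebraic objectives, the properties of the gain that give first-order convergence also give second-order stationarity when $1/2<a\le2/3$. With faster decay, an adaptive gain can hold the iterates at a strict saddle. The damping used in SAM prevents this, and it is within a factor $\sqrt{\log k}$ of the exact threshold.

Our traps use specially constructed gains, and we do not claim that a particular standard method produces them. The positive results do not cover $a=1$, undamped momentum, or noise with singular covariance at the saddle.

## A Proofs

The letters $c,C$ denote positive deterministic constants that do not depend on the iteration index and may change from line to line. We write $\Delta y_j=y_{j+1}-y_j$ for any sequence, and $h_j=\Delta x_j$.

### A.1 Descent

Assumptions 2 and 3 give

$$\|\mathbb E_jh_j+\beta_jB_jg_j\|\le C\beta_j\alpha_j(1+\|g_j\|),\qquad (\mathbb E_j\|h_j\|^4)^{1/4}\le C\beta_j(1+\|g_j\|). \tag{7}$$

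In particular, $\|\mathbb E_jh_j\|\le C\beta_j(\|g_j\|+\alpha_j)$. The first lemma adapts the descent argument of [24] to (3).

**Lemma 1.** *Under Assumptions 1–3 and (5), for all large $j$,*

$$\mathbb E_jf(x_{j+1})\le f(x_j)-\tfrac\mu2\beta_j\|g_j\|^2+C\beta_j(\beta_j+\alpha_j^2). \tag{8}$$

*Almost surely, $f(x_j)$ converges and $g_j\to0$.*

*Proof.* By smoothness, (4) and (7),

$$\mathbb E_jf(x_{j+1})-f(x_j)\le-\mu\beta_j\|g_j\|^2+C\beta_j\alpha_j\|g_j\|(1+\|g_j\|)+C\beta_j^2(1+\|g_j\|^2).$$

Young's inequality gives $C\alpha_j\|g_j\|\le\frac\mu4\|g_j\|^2+C'\alpha_j^2$. Since $\alpha_j,\beta_j\to0$, (8) follows. Its last term is summable. The Robbins–Siegmund theorem [18] therefore shows that $f(x_j)$ converges and $\sum_j\beta_j\|g_j\|^2<\infty$ almost surely. As $\sum_j\beta_j=\infty$, we get $\liminf\|g_j\|=0$.

By (7), the martingale $\sum_j(h_j-\mathbb E_jh_j)$ has almost surely summable conditional variances, so it converges. Fix $\varepsilon>0$. For large $m$, let $n\ge m$ be the first index with $\|g_n\|<\varepsilon$. Then

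$$\|g_m\|\le\varepsilon+L\|x_n-x_m\|\le\varepsilon+\frac C\varepsilon\sum_{j\ge m}\beta_j\|g_j\|^2+L\Big\|\sum_{j=m}^{n-1}(h_j-\mathbb E_jh_j)\Big\|.$$

Hence $\limsup\|g_m\|\le\varepsilon$. ∎

### A.2 Time spent at the noise level

Fix a strict saddle $x^*$ and a closed ball $U$ of radius $\rho$ around it. We follow the iteration over the block $k\le j\le2k$, on the event $x_k\in U$. Set

$$\bar\beta=k^{-a},\qquad \tau=\min\{j\ge k:x_j\notin U\}\wedge2k.$$

By (5), $\omega_k=1+\max_{k\le j\le2k}\alpha_j^2/\bar\beta$ is $o(\log k)$. Define $K=(\omega_k\log k)^{1/4}$ and the *noise level* $\nu=K\bar\beta^{1/2}$. Throughout the block,

$$\beta_j\asymp\bar\beta,\qquad K\to\infty,\qquad K^2=o(\log k),\qquad \beta_j+\alpha_j^2=o(\nu^2). \tag{9}$$

In Sections A.2 and A.3, all estimates are for sufficiently large $k$. All $o(\cdot)$ bounds are deterministic and uniform over the block.

For a map $\phi$ and $\kappa>0$, define

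$$T=\mathbb E_k\sum_{j=k}^{\tau-1}\beta_j,\qquad T_\kappa(\phi)=\mathbb E_k\sum_{j=k}^{\tau-1}\beta_j\mathbf 1\{\|\phi(x_j)\|\le\kappa\nu\}.$$

Since $\sum_{j=k}^{2k-1}\beta_j\ge ck^{1-a}$, Markov's inequality gives

$$\mathbb P_k(\tau=2k)\le CT/k^{1-a}. \tag{10}$$

**Definition 1.** Let $\mathcal B$ be a set of matrices satisfying (4). Let $\phi:\mathbb R^d\to\mathbb R^n$ be Lipschitz, with locally Lipschitz Jacobian $J$. We call $\phi$ an *escape chart* for $\mathcal B$ on $U$ if there are a symmetric $S$, a symmetric positive definite $N$, and a vector $v$ with $v^{\mathrm T}Nv=1$ for which the following holds. Write

$$\Phi(z)=z^{\mathrm T}Sz,\qquad q(z)=(z-v)^{\mathrm T}N(z-v),\qquad \mathcal D=\{z:q(z)\le4,\ \Phi(z)\le\tfrac14\}.$$

Then, for all $x\in U$ and $B\in\mathcal B$:

- **(a)** $\|J(x)B\nabla f(x)\|\le C\|\phi(x)\|$;
- **(b)** $-\phi(x)^{\mathrm T}SJ(x)B\nabla f(x)\ge c\|\phi(x)\|^2$ whenever $\Phi(\phi(x))\ge0$;
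- **(c)** $\|J(x)^{\mathrm T}N(z-v)\|\ge c$ for all $z\in\mathcal D$.

**Lemma 2.** *If $\phi$ is an escape chart for $\mathcal B$ on $U$ and $B_j\in\mathcal B$ for all $j$, then $T_\kappa(\phi)\le k^{o(1)}$ for some constant $\kappa>0$.*

*Proof.* Put $z_j=\phi(x_j)/\nu$ and $J_j=J(x_j)$. Choose $\kappa$ so that $\|z\|\le\kappa$ implies $q(z)\le2$ and $\Phi(z)<1/8$. Call an index $j\in[k,\tau)$ *low* if $\|z_j\|\le\kappa$.

For $x\in U$ and every $h$, we have $\|\phi(x+h)-\phi(x)-J(x)h\|\le C\|h\|^2$. For $\|h\|>1$ this follows from the Lipschitz property of $\phi$. Since $\nabla f$ is bounded on $U$, (7) and (9) give, for $j<\tau$,

$$\nu\Delta z_j=-\beta_jJ_jB_j(g_j+\epsilon_j)+b_j,\qquad (\mathbb E_j\|b_j\|^2)^{1/2}\le C\bar\beta(\alpha_j+\bar\beta)=o(\bar\beta\nu).$$

Consequently, for $2\le p\le4$ and every $\mathcal F_j$-measurable $w$,

$$\mathbb E_j\Delta z_j=-\beta_j\nu^{-1}J_jB_jg_j+o(\bar\beta),\qquad \mathbb E_j\|\Delta z_j\|^p\le C\bar\beta^{p/2}K^{-p}, \tag{11}$$

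$$\mathbb E_j(w^{\mathrm T}\Delta z_j)^2\ge\bar\beta K^{-2}\big(c\|J_j^{\mathrm T}w\|^2-o(1)\|w\|^2\big). \tag{12}$$

The moment bound uses $\|\Delta z_j\|\le C\|h_j\|/\nu$. For (12) we used the covariance bound, the inequality $(s+t)^2\ge s^2/2-t^2$, and $\|B_j^{\mathrm T}y\|\ge\mu\|y\|$, which follows from (4).

*Step 1: entering the cone.* Let $V(z)=e^{-\gamma q(z)}$ with $\gamma=\gamma_0K^2$. With $w=N(z-v)$,

$$\nabla V=-2\gamma Vw,\qquad \nabla^2V=V(4\gamma^2ww^{\mathrm T}-2\gamma N).$$

By scaling, the third derivatives of $V$ are bounded everywhere by $C\gamma^{3/2}$.

Suppose $j<\tau$ and $z_j\in\mathcal D$. The set $\mathcal D$ is compact, so (a) and (11) give $\|\mathbb E_j\Delta z_j\|\le C\bar\beta$. Taylor's formula, (c), (11) and (12) yield

$$\mathbb E_jV(z_{j+1})-V(z_j)\ge\gamma\bar\beta\,V(z_j)(c\gamma_0-C)-C\gamma_0^{3/2}\bar\beta^{3/2},$$

where $c,C$ do not depend on $\gamma_0$. Fix $\gamma_0$ with $c\gamma_0-C\ge1$. On $\mathcal D$ we have $V\ge e^{-4\gamma}=k^{-o(1)}$ by (9), so the last term is negligible. Therefore

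$$\mathbb E_jV(z_{j+1})-V(z_j)\ge\beta_je^{-4\gamma}.$$

Let $m$ be a stopping time at which the index is low. Let $m'>m$ be the first index with $z_{m'}\notin\mathcal D$ or $m'=\tau$. Since $0\le V\le1$, optional stopping gives

$$\mathbb E_m\sum_{j=m}^{m'-1}\beta_j\le e^{4\gamma}, \tag{13}$$

and also

$$e^{-2\gamma}\le\mathbb E_mV(z_{m'})\le e^{-4\gamma}+\mathbb P_m(q(z_{m'})\le4).$$

Thus, with conditional probability at least $e^{-2\gamma}/2$, either $m'=\tau$ or $\Phi(z_{m'})>1/4$.

*Step 2: staying in the cone.* Write $\Phi_j=\Phi(z_j)$. Suppose $j<\tau$ and $\Phi_j\ge1/8$, so that $\|z_j\|\ge c$. We have $\Delta\Phi_j=2z_j^{\mathrm T}S\Delta z_j+\Delta z_j^{\mathrm T}S\Delta z_j$. By (b) and (11),

$$\mathbb E_j\Delta\Phi_j\ge c\bar\beta\|z_j\|^2,\qquad \mathbb E_j(\Delta\Phi_j)^2\le CK^{-2}\bar\beta\|z_j\|^2.$$

Let $\chi(u)=1/\max\{u,1/8\}$. For $u\ge1/8$ and every real $t$,

$$\chi(u+t)\le\chi(u)-(t-8t^2)/u^2.$$

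When $u+t\ge1/8$, this follows from $\frac1{u+t}=\frac1u-\frac t{u^2}+\frac{t^2}{u^2(u+t)}$. As $t$ decreases further, the left side is constant and the right side increases.

Hence $\chi(\Phi_j)$ is a supermartingale until $\Phi_j<1/8$ or $j=\tau$. If it starts from $\Phi>1/4$, its initial value is below $4$, so it reaches the value $8$ with probability at most $1/2$. Together with Step 1, this shows that $[m',\tau)$ contains no low index with conditional probability at least $\pi=e^{-2\gamma}/4$.

*Step 3: repetition.* Let $m_1$ be the first low index, and let $m_{i+1}$ be the first low index in $[m_i',\tau)$. The intervals $[m_i,m_i')$ cover all low indices. The probability that $m_i$ exists is at most $(1-\pi)^{i-1}$. By (13),

$$T_\kappa(\phi)\le e^{4\gamma}/\pi=4e^{6\gamma}=k^{o(1)}.\qquad∎$$

**Lemma 3.** *For all sufficiently small $U$:*

1. *$\phi=\nabla f$ is an escape chart for the set of all matrices satisfying (4).*
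2. *If $f$ is $C^3$, there is an escape chart for $\mathcal B=\{I\}$ with $S=I$.*

*Proof.* (1) Let $A=\nabla^2f(x^*)$, and let $Av=-\lambda v$ with $\lambda>0$ and $\|v\|=1$. With $\Pi$ the orthogonal projector onto $\ker A$, set

$$D=\lambda\|A^\dagger\|(2\Lambda/\mu)^2,\qquad S=-\lambda A^\dagger-D\Pi,\qquad N=I+8D\Pi.$$

Then $v^{\mathrm T}Nv=1$, and (a) is immediate.

If $\Phi(g)\ge0$, then $D\|\Pi g\|^2\le\lambda\|A^\dagger\|\|g\|^2$, that is, $\|\Pi g\|\le\frac\mu{2\Lambda}\|g\|$. Since $SA=-\lambda(I-\Pi)$,

$$-g^{\mathrm T}SABg=\lambda(g-\Pi g)^{\mathrm T}Bg\ge\tfrac12\lambda\mu\|g\|^2.$$

Replacing $A$ by $\nabla^2f(x)$ changes the left side by at most $\Lambda\|S\|\|\nabla^2f(x)-A\|\|g\|^2$. This proves (b) for small $U$.

For (c), note that $AN=A$. If $AN(z-v)=0$ and $q(z)\le4$, then $z-v\in\ker A$ and $(1+8D)\|z-v\|^2\le4$. Hence $\Phi(z)=1-D\|z-v\|^2\ge1/2$, so $z\notin\mathcal D$. Therefore $\|AN(z-v)\|$ has a positive minimum on the compact set $\mathcal D$, and (c) follows by continuity of the Hessian.

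(2) Use orthonormal coordinates $x-x^*=(u,y)$, where $u$ ranges over the span of the eigenvectors of $A$ with negative eigenvalues. The vector field $-\nabla f$ is $C^2$. By the center-stable manifold theorem [21], there is a $C^2$ function $\zeta$, with $\zeta(0)=0$ and $\zeta'(0)=0$, such that $-\nabla f$ is tangent to the graph $u=\zeta(y)$ near $x^*$. Multiply $\zeta$ by a smooth cutoff equal to one near $0$, and set

$$\phi(x)=u-\zeta(y),\qquad J(x)=(I,\,-\zeta'(y)).$$

The map $P=-J\nabla f$ vanishes on the graph near $x^*$. Its derivative $\partial_uP$ tends to the positive definite matrix $-A_{uu}$ as $x\to x^*$. Hence

$$P(x)=\Big(\int_0^1\partial_uP\big(\zeta(y)+t\phi(x),\,y\big)\,dt\Big)\phi(x),$$

which gives (a) and (b) with $S=I$.

Take $N=I$ and any unit vector $v$. On $\mathcal D$ we have $\|z\|\le1/2$, so $\|J^{\mathrm T}(z-v)\|\ge\|z-v\|\ge1/2$. This is (c). ∎

### A.3 Avoidance

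Put $s_j=f(x_j)-f(x^*)$. For $0<\ell\le1$, let $\tau_\ell=\tau\wedge\min\{j\ge k:|s_j|\ge\ell\}$.

**Lemma 4.** *Suppose (6) holds on $U$ with $1/2<\theta<1$, and fix $\kappa>0$. Then*

$$T\le C\nu^{1/\theta-2}+CT_\kappa(\nabla f). \tag{14}$$

*If also $|s_k|<\ell$, then, with $C$ independent of $\ell$,*

$$\mathbb E_k\|x_{\tau_\ell}-x_k\|\le C\ell^{1-\theta}+C\nu T_\kappa(\nabla f)+o(1). \tag{15}$$

*Proof.* Let $\eta=\nu^{1/\theta}$. For $p\in\{\theta,2\theta\}$, define $\psi_p(s)=\int_0^s(|u|+\eta)^{-p}\,du$. We claim that, for all real $s,t$,

$$\psi_p(s+t)-\psi_p(s)\le\psi_p'(s)\,(t+Ct^2/\eta). \tag{16}$$

By scaling we may take $\eta=1$. Put $\varrho=1+|s|$.

- If $|t|\le\varrho/2$, then $\psi_p'$ is $C\varrho^{-p}$-Lipschitz between $s$ and $s+t$, which gives (16).
- If $|t|>\varrho/2$, then $p\in(0,2)\setminus\{1\}$ gives
 $$|\psi_p(s+t)-\psi_p(s)|\le C\max\{1,|t|^{1-p}\}\le C|t|^{2-p}\le C\varrho^{-p}t^2.$$
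 Also $\varrho^{-p}|t|\le2\varrho^{-p}t^2$, so (16) holds again.

Let $G_j=(\|g_j\|^2+\nu^2)^{1/2}$ and $I_j=\mathbf 1\{\|g_j\|\le\kappa\nu\}$. For $j<\tau$, smoothness and (7) give $\mathbb E_j(\Delta s_j)^2\le C\bar\beta^2G_j^2$. Since $\theta>1/2$, we have $\bar\beta/\eta\to0$. By (8) and (9),

$$\mathbb E_j\big[\Delta s_j+C(\Delta s_j)^2/\eta\big]\le-\tfrac\mu2\beta_j\|g_j\|^2+o(1)\beta_jG_j^2\le-c\beta_jG_j^2+C\beta_j\nu^2I_j.$$

The last step uses $\|g_j\|\ge cG_j$ when $I_j=0$, and $G_j\le C\nu$ when $I_j=1$.

By (6), $|s_j|+\eta\le CG_j^{1/\theta}$. Thus $cG_j^{-p/\theta}\le\psi_p'(s_j)\le\nu^{-p/\theta}$, and (16) gives

$$\mathbb E_j\psi_p(s_{j+1})-\psi_p(s_j)\le-c\beta_jG_j^{2-p/\theta}+C\beta_j\nu^{2-p/\theta}I_j. \tag{17}$$

For $p=2\theta$, we have $|\psi_p|\le C\eta^{1-2\theta}=C\nu^{1/\theta-2}$. Summing (17) up to $\tau$ proves (14).

For $p=\theta$, we have $|\psi_p(s)|\le C|s|^{1-\theta}$. Moreover,

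$$\mathbb E_k|s_{\tau_\ell}|\le\ell+\Big(\mathbb E_k\sum_{j=k}^{\tau-1}(\Delta s_j)^2\Big)^{1/2}\le\ell+C(k\bar\beta^2)^{1/2}=\ell+o(1).$$

Summing (17) up to $\tau_\ell$ and applying Jensen's inequality, we obtain

$$\mathbb E_k\sum_{j=k}^{\tau_\ell-1}\beta_jG_j\le C\ell^{1-\theta}+C\nu T_\kappa(\nabla f)+o(1).$$

Finally, $\|\mathbb E_jh_j\|\le C\beta_jG_j$, and the stopped martingale $\sum_j(h_j-\mathbb E_jh_j)$ has second moment at most $Ck\bar\beta^2=o(1)$. This proves (15). ∎

**Lemma 5.** *In the setting of Lemma 4, suppose $T=o(k^{1-a})$ and $T_\kappa(\nabla f)\le k^{o(1)}$. Then some neighborhood of $x^*$ is almost surely visited only finitely often.*

*Proof.* Here $\nu T_\kappa(\nabla f)\to0$. By (15) and Markov's inequality, we can fix $\ell$ so small that

$$\mathbb P_k(\|x_{\tau_\ell}-x_k\|\ge\rho/2)\le\tfrac14$$

for all large $k$, whenever $x_k$ lies in

$$U'=\{x:\|x-x^*\|<\rho/2,\ |f(x)-f(x^*)|<\ell/2\}.$$

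By (10), $\mathbb P_k(\tau=2k)\le1/4$ for large $k$. Outside these two events, $\tau_\ell<2k$ and $x_{\tau_\ell}\in U$, which forces $|s_{\tau_\ell}|\ge\ell$.

Let $Y_k$ be the indicator of the event $\sup_{i,j\ge k}|f(x_i)-f(x_j)|\ge\ell/2$. We have shown that $\mathbb E_kY_k\ge1/2$ on $\{x_k\in U'\}$ for all large $k$. By Lemma 1, $Y_k$ decreases to zero almost surely. So $\mathbb E_kY_k$ is a nonnegative supermartingale whose mean tends to zero, and it therefore tends to zero almost surely. Hence $x_k\in U'$ only finitely often. ∎

**Proof of Theorem 1.** Inequality (6) remains valid near $x^*$ when $\theta$ is increased. If $\theta=1/2$, we can therefore increase it slightly while keeping $a\le a^*(\theta)$, because $a<1$. So assume $\theta>1/2$.

Lemmas 2 and 3(1) give $T_\kappa(\nabla f)\le k^{o(1)}$. Since $K\to\infty$,

$$\nu^{1/\theta-2}=o\big(k^{a(1-1/(2\theta))}\big).$$

The inequality $a(1-\frac1{2\theta})\le1-a$ is equivalent to $a\le a^*(\theta)$. Thus (14) gives $T=o(k^{1-a})$, and Lemma 5 applies. ∎

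**Proof of Corollary 1.** By Lemma 1, every limit point is stationary. Since $a\le2/3<a^*(\theta)$ for every $\theta<1$, Theorem 1 applies at each strict saddle. By the Lindelöf property, countably many of the resulting open neighborhoods cover all strict saddles. Almost surely, none of them contains a limit point. ∎

**Proof of Theorem 2.** Let $\phi$ be the chart from Lemma 3(2), let $z_j=\phi(x_j)/\nu$, and take $\kappa$ from Lemma 2. The function $\Psi(z)=\log(1+\|z\|^2)$ has bounded first and second derivatives. Since $S=I$, property (b) holds throughout $U$. By (11), for $j<\tau$,

$$\mathbb E_j\Psi(z_{j+1})-\Psi(z_j)\ge c\beta_j\frac{\|z_j\|^2}{1+\|z_j\|^2}-o(\bar\beta)\ge c\beta_j-C\beta_j\mathbf 1\{\|z_j\|\le\kappa\}.$$

We also have $\mathbb E_k\|\phi(x_\tau)\|^2\le C+C\,\mathbb E_k\sum_{j=k}^{\tau-1}\|h_j\|^2\le C$. Jensen's inequality then gives $\mathbb E_k\Psi(z_\tau)\le C\log k$. Summing over the block and using Lemma 2,

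$$T\le C\log k+CT_\kappa(\phi)\le k^{o(1)}.$$

By (10), the probability of the event $\{x_j\in U\text{ for all }j\ge k\}$ tends to zero. These events increase with $k$, so each has probability zero. Covering the strict saddles by the interiors of countably many such balls proves the first claim.

If $f$ is analytic or semialgebraic, shrink $U$ so that (6) holds with some $\theta\in(1/2,1)$. Since $T_\kappa(\nabla f)\le T\le k^{o(1)}$, Lemma 5 applies. We conclude as in Corollary 1. ∎

**Proof of Corollary 2.** For item 1, take $B_k=I$ and $e_k=-\tilde\alpha_kW_kr_k/\beta_k$. By (2), $\alpha_k=O(\sqrt{\beta_k})$, so Theorem 2 applies. The remaining items follow from Corollary 1.

In items 2 and 3, $e_k=0$. In item 2, the norm bound in (4) follows from (2).

In item 4, take $B_k=(Q_{k-1}+\varepsilon I)^{-1/2}$. The matrices $Q_k$ stay in a compact convex set of positive semidefinite matrices, on which $Q\mapsto(Q+\varepsilon I)^{-1/2}$ is Lipschitz. Hence (4) holds and $\|e_k\|\le C\gamma_k\|r_k\|$. ∎

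### A.4 Traps

Both constructions use the following bound. Let $k_0\ge2$, $a\le1$, and suppose $\gamma_k=\lambda k^{-a}\in[1/k,1]$ for $k\ge k_0$. Let $\xi_k$ be martingale differences with $|\xi_k|\le M$, and define

$$Z_{k_0}=0,\qquad Z_{k+1}=(1-\gamma_k)Z_k-\gamma_k\xi_k. \tag{18}$$

Then $Z_k$ is a linear combination of the $\xi_j$ with deterministic coefficients. The sum $v_k$ of their squares satisfies $v_{k+1}=(1-\gamma_k)^2v_k+\gamma_k^2$. Since $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, induction gives $v_k\le\gamma_{k-1}\le2\gamma_k$. By the Azuma–Hoeffding inequality,

$$\mathbb P(|Z_k|\ge t)\le2\exp\big(-t^2/(4M^2\gamma_k)\big). \tag{19}$$

We specify $f$ only on $[-1,1]^d$. To satisfy Assumption 1 globally, multiply the given formula by a compactly supported $C^3$ piecewise polynomial function equal to one on that cube.

**Proof of Theorem 3.** Let $p=1/(1-\theta)$, so that $p=2$ or $p\ge3$. For $x=(y,u)$, set

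$$f(y,u)=\frac{|y|^p}{8p}-\frac{u^2}2.$$

The origin is a strict saddle with Łojasiewicz exponent $\theta$. Let the $\epsilon_k$ be independent and uniform on $\{\pm1\}^2$, and start at $x_{k_0}=(1/2,0)$. Take

$$B_k=\begin{pmatrix}1&t_k\\t_k&1\end{pmatrix},$$

where $t_k$ is $16u_k/y_k^{p-1}$ clipped to $[-\varepsilon,\varepsilon]$ if $y_k>0$, and $t_k=0$ otherwise.

Write $B_k\epsilon_k=(\xi_k',\xi_k)$. Both components are martingale differences bounded by $2$. If $x_k$ is in the cube, $y_k>0$, and no clipping occurs, then

$$y_{k+1}=y_k-\tfrac18\beta_k(1-t_k^2/2)y_k^{p-1}-\beta_k\xi_k',\qquad u_{k+1}=(1-\beta_k)u_k-\beta_k\xi_k. \tag{20}$$

For $p\ge3$, choose $\omega$ with

$$\frac{1-a}{p-2}<\omega<\min\Big\{\frac a{2(p-1)},\ a-\frac12\Big\}. \tag{21}$$

This interval is nonempty when $a>\frac{2(p-1)}{3p-4}$ and $a>\frac p{2(p-1)}$. The first inequality is $a>a^*(\theta)$. It implies the second, because $4(p-1)^2-p(3p-4)=(p-2)^2\ge0$. For $p=2$ and $a=1$, take $\omega=1/4$, which satisfies the upper bound in (21).

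Let $Z_k$ solve (18) with $\lambda=1$, and let $m_k=\sum_{j\ge k}\beta_j\xi_j'$. Apply (19) to $Z_k$ and the Azuma–Hoeffding inequality to $m_k$, and take a union bound. For large $k_0$, with probability at least $1-\varepsilon$,

$$|Z_k|\le k^{-a/2}\log k,\qquad |m_k|\le k^{1/2-a}\log k\qquad\text{for all }k\ge k_0.$$

Work on this event and put $\tilde y_k=y_k-m_k$. We prove by induction that

$$u_k=Z_k,\qquad k^{-\omega}\le\tilde y_k\le3/4. \tag{22}$$

This holds at $k=k_0$ when $k_0$ is large. Suppose it holds at $k$. The upper bound in (21) gives $|m_k|\le\tilde y_k/4$. Hence $y_k\in[\frac34\tilde y_k,\frac54\tilde y_k]\subset(0,1)$, and

$$16|u_k|/y_k^{p-1}\le Ck^{\omega(p-1)-a/2}\log k\le\varepsilon. \tag{23}$$

So (20) applies. It gives $u_{k+1}=Z_{k+1}$ and

$$\tilde y_k\ge\tilde y_{k+1}=\tilde y_k-\tfrac18\beta_k(1-t_k^2/2)y_k^{p-1}\ge\tilde y_k-\tfrac18\beta_k(\tfrac54\tilde y_k)^{p-1}.$$

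For large $k_0$, the last expression is increasing in $\tilde y_k\in[0,1]$. Therefore

$$\tilde y_{k+1}\ge k^{-\omega}\Big(1-\tfrac18(\tfrac54)^{p-1}k^{-a-\omega(p-2)}\Big)\ge(k+1)^{-\omega}.$$

The final inequality uses $a+\omega(p-2)>1$ when $p\ge3$, and $5/32<\omega$ when $p=2$. This proves (22).

The sequence $\tilde y_k$ decreases, and its limit is zero because $\sum_k\beta_k=\infty$. Thus $x_k\to0$. By (23), $t_k\to0$, so $B_k\to I$.

For the last assertion, given $a>2/3$, take an even integer $p\ge4$ so large that $\frac{2(p-1)}{3p-4}<a$. ∎

**Proof of Theorem 4.** Let $\lambda=c/32$, with $c$ as in the statement, and let $f(x)=-\lambda x^2/2$ on $[-1,1]$. Let the $\epsilon_k$ be independent uniform signs, and start at $x_{k_0}=0$. Let $t_k$ be $2\lambda x_k$ clipped to $[-\alpha_k,\alpha_k]$, and set $M_k=t_k\epsilon_k$. For $|x_k|\le1$,

$$x_{k+1}=x_k+\beta_k(1+t_k\epsilon_k)(\lambda x_k-\epsilon_k)=x_k+\beta_k(\lambda x_k-t_k)-\beta_k(1-\lambda t_kx_k)\epsilon_k.$$

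Put $\xi_k=(1-\lambda t_kx_k)\epsilon_k\mathbf 1\{|x_k|\le1\}$. These are martingale differences. Since $t_kx_k\ge0$, we have $|\xi_k|\le1$ when $k_0$ is large.

Let $Z_k$ solve (18) with $\gamma_k=\lambda\beta_k$. This is allowed for large $k_0$ because $a<1$. By (19),

$$\mathbb P(|Z_k|\ge\alpha_k/2)\le2\exp\Big(-\frac{\alpha_k^2}{16\lambda\beta_k}\Big)=2k^{-2}.$$

So for large $k_0$, with probability at least $1/2$, we have $|Z_k|<\alpha_k/2\le\lambda$ for all $k\ge k_0$. On this event, induction shows that $\lambda x_k=Z_k$, that $|x_k|\le1$, and that no clipping occurs. Hence $x_k\to0$, which is a nondegenerate local maximum of $f$. ∎
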